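# Leader Ejection in PCA-Based Level Curve Tracking and a Sharp Limit on Swarm Size on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active perception strategy of Al-Abri and Zhang lets a swarm follow a level curve without communication, and on a complete graph it conserves the largest variance of the swarm. One might therefore expect the size and accuracy of the swarm to be insensitive to the number of agents. We show that they are not. We consider complete graphs, the exact PCA frame, no formation control, and a large ratio $k$ of the correction gain to the cruising gain. On every smooth, closed, regular level curve, a swarm of $M\ge3$ distinct agents that starts on the curve with small total variance splits: one agent pulls ahead and the other $M-1$ merge exponentially. If the agents start equally spaced over a length $L$, the final diameter is of order $L\sqrt M$ and the worst tracking error is at least of order $L\sqrt M/k$. For the field $\|r\|^2$, a circle of radius $R$, and equal spacing over a length $L\ll R$, we find the asymptotically sharp threshold $M=48(R/L)^2$. Below it, all agents track forever with error $O(1/k)$. Above it, the leader is thrown off the circle by a distance that does not shrink as $k$ grows.

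## I. Introduction

In level curve tracking, a group of robots must travel along a contour of an unknown scalar field, such as the boundary of a spill. Cooperative solutions usually pool the measurements of the robots, either to estimate the gradient [2] or to steer without it [3]. The Speeding-Up and Slowing-Down strategy [4], motivated by fish schools [5], avoids this exchange by letting each agent set its speed from its own measurement.

Al-Abri and Zhang [1] combined this idea with Principal Component Analysis (PCA). Every agent cruises along the major axis of the swarm and corrects its field error along the minor axis. For complete graphs, they prove that the largest variance is constant, and infer that connectivity is kept without a formation controller [1, Sec. IV]. Under bounds on the heading and on the nonlinearity of the field, they also prove that the center of the swarm ultimately stays in a strip around the curve [1, Sec. V-C]. The law is defined for any number of agents. To our knowledge, neither the long-run shape of the swarm nor the dependence of these guarantees on the number of agents has been determined.

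In this paper, we show that curvature steadily transfers the conserved variance to a single agent. For three consecutive agents, the ratio of the front gap to the rear gap grows at a rate proportional to the turning rate of the frame times the bending of the swarm. During tracking, both factors are close to the curvature of the level curve. Left turns and right turns therefore deform the swarm in the same way.

States in which all units but one coincide are known for globally coupled oscillators [6], [7]. The effect of convex maps on the spacings of a sample is classical [8]. Our estimates follow the ideas of slow manifold theory [9], and the loss of tracking is a jump at a fold, in the spirit of [10]. The main difficulty is that the threshold appears as $M\to\infty$, so every estimate must be uniform in $M$. We obtain this uniformity by following a smooth arc that carries all the agents.

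The first contribution is a proof of leader ejection on every closed regular level curve, convex or not, for large gain ratio and small variance (Theorem V.1). It gives lower bounds on the sensing range and the tracking error. The second contribution is a sharp variance threshold for evenly spread swarms that start on a short arc of a circle, in the quadratic test field of [1] and at large gain ratio (Theorem V.2). The third is a proof that, in this field and at any gain, no steady formation other than a single leader ahead of one cluster can be stable (Proposition VI.3). These results do not contradict the theorems of [1]. They show how far those theorems can be strengthened.

Sections II and III state the problem and recall the strategy. Section IV derives the shape dynamics, which Section V uses to prove the main theorems. Section VI gives examples, and Section VII concludes. The lemmas are proved in Section VIII.

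## II. Problem Formulation

### A. Preliminaries

Consider $M\ge3$ agents with positions $r_i\in\mathbb R^2$, a field $z:\mathbb R^2\to\mathbb R$, and a desired value $z^d$.

**Assumption II.1.** The visibility graph is complete. Agent $i$ knows $z(r_i)$ and all relative positions $r_j-r_i$.

**Assumption II.2.** The field is smooth, and $\Gamma$ is a closed curve in $\{z=z^d\}$ on which $\nabla z\neq0$.

Fix a compact tubular neighborhood $\mathcal T$ of $\Gamma$ on which $\|\nabla z\|\ge G_0>0$ and $|z-z^d|$ is comparable to the distance from $\Gamma$. Let $\ell$ be the length of $\Gamma$ and $\tau$ its unit tangent. Its signed curvature is $\kappa=\tau^\top\nabla^2z\,\tau/\|\nabla z\|$. Put

$$\kappa_*=\max_\Gamma|\kappa|>0,\qquad E=\oint_\Gamma\kappa^2\,ds>0 .$$

### B. Problem Statement

We start the swarm in a favorable state: on a short arc of $\Gamma$ and correctly oriented.

**Problem 1.** Determine the limiting shape and the tracking error of the swarm under the strategy of [1].

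**Problem 2.** For a given initial length, determine how many agents can keep tracking the curve.

## III. The Active Perception Strategy

### A. The PCA Frame

Let $r_c=\frac1M\sum_ir_i$. The matrix $\sum_i(r_i-r_c)(r_i-r_c)^\top$ has eigenvalues $\lambda\ge\lambda^n$ and gap $g=\lambda-\lambda^n$. As in [1], this matrix is a sum and not an average. While $g>0$, let $q$ be a unit eigenvector for $\lambda$, chosen continuously in time, and let $n$ be its counterclockwise rotation by $90^\circ$.

We use the coordinates $X=\langle r,q\rangle$, $Y=\langle r,n\rangle$ and their centered versions $x=\langle r-r_c,q\rangle$, $y=\langle r-r_c,n\rangle$. Thus

$$\sum_ix_i^2=\lambda,\qquad\sum_iy_i^2=\lambda^n,\qquad\sum_ix_iy_i=0. \tag{1}$$

### B. The Control Law

The law of [1] is $\dot r_i=k_1(z(r_i)-z^d)n+k_2q$, with $k_1,k_2>0$. We rescale time by $k_2$ and put $k=k_1/k_2$. This gives

$$\dot r=u(r)\,n+q,\qquad u(r)=k\,(z(r)-z^d). \tag{2}$$

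As in the slow system of [1, Sec. V], the frame is exact and there is no formation term.

We place a smooth arc through the agents and move *every* point of it by (2), using the frame of the agents. While the arc is a graph $Y(X)$, a prime denotes $d/dX$ along it. Define

$$p=Y',\quad K=Y'',\quad v=u',\quad w=u'',$$

$$a=\langle\nabla z,q\rangle,\quad b=-\langle\nabla z,n\rangle,\quad H=(q+pn)^\top\nabla^2z\,(q+pn).$$

A placement is **admissible** if the agents are distinct points of a smooth arc in $\mathcal T$ that is a graph $Y(X)$, ends at two of the agents, and satisfies

$$b>0,\qquad |p|\le\tfrac13,\qquad |u|,|v|,|w|\le1 .$$

We label the agents so that $x_1<\dots<x_M$.

**Remark 1.** Any distinct points on a short arc of $\Gamma$ are admissible when the sign of $q$ is chosen so that $n$ points down the gradient. Indeed, $u=v=w=0$ on $\Gamma$. In complex notation, twice the angle of $q$ is the argument of $\sum_{i<j}(r_j-r_i)^2$. Hence $q$ lies between the extreme chord directions, and $p=O(L)$ on an arc of length $L$. All sufficiently nearby placements are also admissible, by a $C^2$-small deformation of the arc.

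## IV. The Shape Dynamics

The proofs for this section are in Section VIII. The first lemma restates the frame and variance equations of [1] in our coordinates.

**Lemma IV.1.** While $g>0$, we have $\dot q=\omega n$ and $\dot n=-\omega q$, and

$$g\omega=\sum_iu_ix_i,\qquad\dot x_i=\omega y_i,\qquad\dot\lambda=0,\qquad\dot g=-2\sum_iu_iy_i. \tag{3}$$

The next lemma describes the arc. Dots denote time derivatives at a moving point of the arc.

**Lemma IV.2.** While the arc is a graph,

$$v=k(a-bp),\qquad w=k(H-bK), \tag{4}$$

$$\begin{aligned}
\dot u&=k(a-bu),\qquad \dot p=v-\omega(1+p^2),\\
\dot v&=-(kb+\omega p)v+k(a'-b'u),\\
\dot w&=-(kb+2\omega p)w+k(a''-b''u-2b'v)-\omega Kv.
\end{aligned} \tag{5}$$

At each time there are points $\xi_1,\xi_2$ of the arc such that

$$\omega=\frac\lambda g\,v(\xi_1),\qquad p(\xi_2)=0,\qquad\lambda^n\le\lambda\max p^2 . \tag{6}$$

For $i<j<l$, there is a point $\xi$ of the arc such that

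$$\frac d{dt}\log\frac{x_l-x_j}{x_j-x_i}=\frac12\,\omega K(\xi)\,(x_l-x_i). \tag{7}$$

Identity (7) drives the ejection. To use it, we need bounds on the arc that do not depend on $M$.

**Lemma IV.3.** For $\mu\in(0,1)$ there is $c_\mu>0$ with the following property. For each $B\ge1$ there are $C,k_*$, depending only on $z,\mathcal T,\mu,B$, such that the following holds for $k\ge k_*$. Let an arc move by (2) in any frame with continuous angular velocity $|\omega|\le c_\mu k$. Suppose that it stays in $\mathcal T$ with $b\ge\mu$, and that initially it is a graph with $|u|,|v|\le B$. Then it remains a graph, with $|u|,|v|,|p|\le C$. If also $|w|\le B$ initially, then $|w|,|K|\le C$.

Call the swarm **$\mu$-regular** if its arc lies in $\mathcal T$, $b\ge\mu$ on the arc, and $g\ge\mu\lambda$.

**Lemma IV.4.** Fix $\mu\in(0,1)$ and let $k$ be large. Suppose that an admissibly placed swarm is $\mu$-regular on $[0,T]$. Then its arc remains a graph, and $\omega,u,v,w,p,K$ are $O(1)$. At each moving point of the arc,

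$$u-p=\beta\,\big(u(0)-p(0)\big)+O(1/k),\qquad 0<\beta\le e^{-k\mu t}. \tag{8}$$

For $t\ge k^{-1/2}$,

$$u=p+O(1/k),\qquad v=H/b+O(1/k). \tag{9}$$

The implied constants and the required size of $k$ depend only on $z,\mathcal T,\mu$.

The bound on $u$ keeps the arc within $O(1/k)$ of $\Gamma$. Hence regularity can be lost only through $b$ or $g$, and the solution continues for as long as it is regular.

Finally, define

$$D=x_M-x_1,\qquad J=\frac{x_M-x_{M-1}}{x_{M-1}-x_1},\qquad d=\sqrt{\frac{M\lambda}{M-1}} .$$

We say that the swarm **ejects a leader** if $r_M-r_i-d\,q\to0$ exponentially for every $i<M$.

**Lemma IV.5.** We have $2\sqrt{\lambda/M}\le D\le\sqrt{2\lambda}$. If the arc is a graph of bounded slope for all time and $J$ grows at least exponentially, then the swarm ejects a leader.

## V. Convergence Analysis

### A. Leader Ejection on Closed Level Curves

**Theorem V.1.** Under Assumptions II.1 and II.2, there are $\eta_0,C>0$, depending only on $z$ and $\mathcal T$, with the following property. For every $M\ge3$ and every admissible placement with $\eta:=\sqrt\lambda+1/k\le\eta_0$:

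**(a)** The solution exists for all time, and $|z(r_i)-z^d|\le C\eta/k$ for all $i$ and all $t\ge1$.

**(b)** The swarm ejects a leader. For $t\ge1$, uniformly in $M$,

$$\log J(t+\ell)-\log J(t)=\tfrac12D(t)\big(E+O(\eta)\big). \tag{10}$$

**(c)** The tracking errors satisfy

$$\limsup_{t\to\infty}\max_i|z(r_i)-z^d|\ge\frac{\kappa_*d}{3k},\qquad\limsup_{t\to\infty}|z(r_c)-z^d|\ge\frac{\kappa_*d}{7k}-\frac C{k^2}.$$

*Proof.* Take $\mu=\frac12\min(1,G_0)$. Suppose that $b>0$, $|p|\le\frac13$ and $v=O(1)$, as is true initially. By (4),

$$G_0\le|a|+b\le\tfrac43b+O(1/k),$$

so $b>\mu$. By (6), $g\ge\frac89\lambda>\mu\lambda$.

Conversely, while the swarm is $\mu$-regular, Lemma IV.4 bounds $v$ and $K$. Since $p$ vanishes somewhere on the arc,

$$|p|\le D\max|K|=O(\sqrt\lambda),$$

which is at most $\frac13$ for small $\eta_0$. Thus regularity is never lost. Part (a) now follows from (9).

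Let $t\ge1$. By (4), $a=O(\eta)$. Hence, for a suitable orientation of $\Gamma$, we have $q=\tau+O(\eta)$ and $\dot r_1=\tau+O(\eta)$. The arclength coordinate $s(t)$ of the point of $\Gamma$ nearest to $r_1$ therefore satisfies $\dot s=1+O(\eta)$.

The whole arc is within $O(\eta)$ of this point, so $H/b=\kappa(s(t))+O(\eta)$ on it. By (4), (6) and (9),

$$K,\ v,\ \omega=\kappa(s(t))+O(\eta). \tag{11}$$

Also $\dot D=\omega(y_M-y_1)=O(\eta)D$. Identity (7) for the agents $1,M-1,M$ gives

$$\frac d{dt}\log J=\tfrac12D\,\big(\kappa(s(t))^2+O(\eta)\big).$$

Integrating over $[t,t+\ell]$ yields (10). Since $E>0$ and $D\ge2\sqrt{\lambda/M}$, the ratio $J$ grows exponentially for small $\eta_0$. Lemma IV.5 gives (b).

For (c), take times $t\to\infty$ at which $|\kappa(s(t))|=\kappa_*$. By (11), $u_M-u_1=D(\kappa+O(\eta))$, and $D\to d$. This gives the first bound.

The slope of the chord from $r_1$ to $r_M$ tends to zero. Hence $p=\frac d2(\kappa+O(\eta))+o(1)$ at the leader, and $p=-\frac d2(\kappa+O(\eta))+o(1)$ at every other agent. By (9),

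$$\frac1M\sum_iu_i=-\frac{M-2}{2M}\,\kappa d+O(\eta d+1/k)+o(1).$$

Taylor expansion about $r_c$ gives

$$z(r_c)-z^d=\frac1{kM}\sum_iu_i-\frac\lambda{2M}\big(\|\nabla z(r_c)\|\,\kappa+O(\eta)\big).$$

At the chosen times, the last term has the sign of $-\kappa$, so it can only add to the main term. Since $(M-2)/(2M)\ge1/6$, the second bound follows for small $\eta_0$. ∎

**Remark 2.** The distance of the leader from the center tends to $\sqrt{\lambda(M-1)/M}$. This is the largest value that the variance allows, the equality case of Samuelson's inequality [11]. A sensing range of $\sqrt{2\lambda}$ always keeps the graph complete. Under the hypotheses of Theorem V.1, a range of $\sqrt\lambda$ does not, however small the initial diameter is compared with $\sqrt\lambda$.

### B. The Sharp Threshold on the Circle

Now let $z=\|r\|^2$, $z^d=1$ and $\mathcal T=\{\frac12\le\|r\|\le\frac32\}$. A placement on an arc of the circle is **evenly spread** if the arc ends at two agents and the arclength gaps between consecutive agents are within a factor $2$ of one another.

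**Theorem V.2.** For every $\sigma\in(0,1)$ there are $L_0,k_0,C,e_0>0$ with the following property. Let Assumption II.1 hold and let $k\ge k_0$. Let any number $M\ge3$ of agents start evenly spread on an arc of the unit circle of length $L\le L_0$, with $n$ pointing inward.

**(a)** If $\lambda\le4-\sigma$, then $|z(r_i)-1|\le C/k$ for all $i$ and all $t\ge0$, and the swarm ejects a leader.

**(b)** If $\lambda\ge4+\sigma$, then the solution reaches a finite time at which $z(r_M)=1+e_0$.

In particular, the error $e_0$ does not depend on $k$, $M$ or $L$.

*Proof.* Write $X=\rho\sin\psi$ and $Y=-\rho\cos\psi$. Then $a=2X$, $b=-2Y$, $u=k(\rho^2-1)$, and

$$\dot\rho=\sin\psi-u\cos\psi,\qquad\dot\psi=\frac{\cos\psi+u\sin\psi}\rho-\omega. \tag{12}$$

Let $\delta\in(0,\frac1{10}]$. It will be chosen from $\sigma$, separately for (a) and (b), before $L_0$ and $k_0$ are chosen. In this proof, $o(1)$ denotes a quantity bounded by $C(\delta)(L+1/k)$, uniformly in $M$ and $t$.

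Let $T\in(0,\infty]$ be the first time at which $|\psi|=\frac\pi2-\delta$ somewhere on the arc or $g=\lambda/3$. Up to time $T$, Lemma IV.4 applies with $\mu=\sin\delta$.

**Step 1: The rear of the swarm stays short.** By (4) and Lemma IV.4,

$$\rho=1+o(1),\qquad p=\tan\psi+o(1),\qquad K=\cos^{-3}\psi+o(1)\ge\tfrac12 .$$

Thus the arc is convex, $\psi$ increases along it, and $|X|\le1$.

Since $u(0)=0$ and $\beta|p-p(0)|\le C(\delta)te^{-k\mu t}=o(1)$, formula (8) gives $u=(1-\beta)p+o(1)$. Therefore $a'-b'u=2+2pu>0$. As $v(0)=0$, equations (5) and (6) show that

$$v\ge0,\qquad\omega\ge0 .$$

For $t\ge k^{-1/2}$, (9) gives the stronger bounds $v,\omega\ge\frac12$.

Let $h_i=x_{i+1}-x_i$. By (7), every ratio $h_{i+1}/h_i$ is nondecreasing in time. The initial gaps $h_i$ are within a factor $3$ of one another, so

$$h_i\le3h_j\qquad(i\le j). \tag{13}$$

Since $\lambda\le ML^2/4$, at least $3M/4$ consecutive agents have $|x_i|\le L$. They span at least $M/3$ gaps, one of which is at most $6L/M$. By (13), all earlier gaps are at most $18L/M$. At most $M/4$ agents precede this block, so

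$$-6L\le x_1\le0 . \tag{14}$$

**Step 2: The PCA constraint.** Let $P$ be the point of the arc with $x=0$. Let $m_i$ be the slope of the chord from $P$ to $r_i$, or the tangent slope if $r_i=P$. By (1) and convexity,

$$\sum_ix_i^2m_i=0,\qquad m_1\le\dots\le m_M,\qquad m_1\le0\le m_M. \tag{15}$$

Put $\alpha=-\psi_1$. By (14), $P=r_1+o(1)$. The arc is $C^1$-close to the circle, so

$$m_i=\tan\frac{\psi_i-\alpha}2+o(1),\qquad x_i=\sin\psi_i+\sin\alpha+o(1). \tag{16}$$

The signs in (15) then give $-o(1)\le\alpha\le\psi_M+o(1)$.

Expanding $\sum_ix_i^2(m_i-m_1)(m_M-m_i)\ge0$, as in the Bhatia–Davis inequality [12], gives

$$\lambda^n\le\sum_i(y_i-y_P)^2=\sum_ix_i^2m_i^2\le|m_1|\,m_M\,\lambda .$$

By (16), $|m_1|m_M\le\frac{\sin\alpha}{1+\sin\alpha}+o(1)$. Hence

$$g\ge\big(\tfrac12-o(1)\big)\lambda, \tag{17}$$

and $g$ never reaches $\lambda/3$. There are now two cases.

- If $T<\infty$, then $\psi_M$ or $\alpha$ equals $\frac\pi2-\delta$ at time $T$. Either way, $\psi_M(T)=\frac\pi2-\delta+o(1)$.
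- If $T=\infty$, then (7) gives $\frac d{dt}\log J\ge D/8$ for $t\ge1$. The swarm ejects a leader by Lemma IV.5. Since $D\le2$, this forces $\lambda<d^2\le4$.

**Step 3: Proof of (a).** By (15), $x_M^2(m_M-m_1)\le-\lambda m_1$. Substitute (16) and multiply by $\cos\alpha$. Since $\lambda\le4$, the result is

$$(\sin\psi_M+\sin\alpha)\big(1-\cos(\psi_M+\alpha)\big)\le\lambda\sin\alpha+o(1).$$

The left side is $4$-Lipschitz in $\psi_M$ and equals $(1+\sin\alpha)^2$ at $\psi_M=\frac\pi2$. If $T<\infty$, then $\lambda\le4-\sigma$ implies, at time $T$,

$$(1-\sin\alpha)^2+\sigma\sin\alpha\le4\delta+o(1).$$

The left side is at least $\sigma-\sigma^2/4\ge3\sigma/4$. With $\delta=\sigma/10$, this is a contradiction. Thus $T=\infty$, and (a) follows from Step 2 and the bound on $u$.

**Step 4: The swarm at the fold.** Now let $\lambda\ge4+\sigma$, so that $T<\infty$. Put

$$\theta=\sigma/10,\qquad\varepsilon=\sqrt\sigma/60,\qquad\delta_0=\theta\varepsilon/10,$$

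and require $\delta<\varepsilon/2$. Since $|\dot\psi_M|\le C(\delta)$ and $\psi_M(0)=o(1)$, we have $T\ge k^{-1/2}$. Hence (9) holds at time $T$.

Define the front group $F=\{i:\psi_i(T)\ge\frac\pi2-\varepsilon\}$. It contains agent $M$. At time $T$, its members have $x_i>\frac23$ and lie in an $x$-interval of length $\varepsilon^2$.

If $|F|\ge2$, some gap within $F$ has length $h\le\varepsilon^2/(|F|-1)$. By (13), at least $\lfloor1/(9h)\rfloor\ge1/(10h)$ agents then have $x_i\in[\frac13,\frac23]$. Thus $\lambda\ge1/(90h)$. In all cases $|F|\le1+90\varepsilon^2\lambda$, and so

$$\frac{4|F|}\lambda\le\frac4{4+\sigma}+360\varepsilon^2\le1-\theta. \tag{18}$$

Since $|x_i|\le2$, the agents outside $F$ carry at least a fraction $\theta$ of $\sum_ix_i^2$. Put $\gamma=\frac\pi2-\alpha(T)$. If $\gamma\le\varepsilon/2$, then (15) and (16) give

$$0\le\tan(\gamma/2)-\theta\tan(\varepsilon/4)+o(1).$$

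Hence $\gamma\ge2\delta_0$ in every case.

Let $\mathcal A$ be the subarc from $r_1$ to the last agent outside $F$. We have established the following at time $T$.

- On $\mathcal A$, $|\psi|\le\frac\pi2-2\delta_0$. By (9), $|u|,|v|\le B$ there, where $B$ depends only on $\sigma$.
- For $i\in F$, $1<u_i\le u_M$ and $\psi_i\le\psi_M$. Here we used (9) and $v\ge0$.
- The leader has $\psi_M>\frac\pi2-2\delta$ and $u_M=\cot\delta+o(1)>1/(3\delta)$.

**Step 5: The leader leaves the circle.** The constants $C_1,C_2$ below depend only on $\sigma$. We choose small numbers $\Delta\le\varepsilon$, then $e_0\le\theta/4$, then $\delta\le\Delta/2$, and finally $L_0$ and $k_0$. Let $[T,T')$ be the maximal interval on which

(i) $\psi_M<\frac\pi2+\Delta$ and $\rho_M^2<1+e_0$;

(ii) $|\psi|<\frac\pi2-\delta_0$ on $\mathcal A$, $\ \psi_i>\frac\pi2-2\varepsilon$ for $i\in F$, and $g>\frac\lambda2(1-\frac\theta4)$.

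*The front group stays ordered.* We use Kamke's comparison theorem [13, Ch. 3]: if the Jacobian of a time-dependent system has nonnegative off-diagonal entries on a rectangle, then componentwise ordered solutions stay ordered while they remain in that rectangle.

For (12), consider the rectangle $u>1$, $|\psi-\frac\pi2|<\frac\pi4$. The off-diagonal entries are

$$\cos\psi+u\sin\psi>0,\qquad k(1+\rho^{-2})\sin\psi-\rho^{-2}\cos\psi>0 .$$

Moreover, $\dot\rho>0$ on the side $u=1$. Hence $1<u_i\le u_M$ and $\psi_i\le\psi_M$ for all $i\in F$ on $[T,T')$.

*The frame turns more slowly than the leader.* Suppose that $|\omega|\le c_\mu k$, now with $\mu=\sin\delta_0$. This holds strictly at time $T$. Lemma IV.3 bounds $u,v,p$ on $\mathcal A$ in terms of $\sigma$. In particular, $\mathcal A$ stays in $\mathcal T$ and $|X|\le1$ on it. Thus $|x_i|\le2+e_0$ and $|y_i|\le3$ for all agents.

Let $S$ be the complement of $F$, and let bars denote means over $S$. Then

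$$\sum_{S}u_ix_i=\sum_S(u_i-\bar u)(x_i-\bar x)-\bar u\sum_Fx_i .$$

The first term is at most $\lambda\max_{\mathcal A}|v|$ in absolute value. By (18), the second is at most $\lambda\max_{\mathcal A}|u|$. In the same way, $|\sum_Su_iy_i|$ is at most a constant times $\lambda$. Now (3), (18) and (ii) give

$$|\omega|\le\frac{(2+e_0)|F|}g\,u_M+C_1\le\Big(1-\frac\theta2\Big)u_M+C_1. \tag{19}$$

Since $u_M\le ke_0$, the right side is less than $c_\mu k$ if $e_0\le c_\mu/2$ and $k$ is large. Therefore (19) holds on all of $[T,T')$.

On this interval, $\sin\psi_M/\rho_M\ge1-\theta/4$. If $\delta$ is small, then (12) and (19) imply

$$\frac\theta8\,u_M\le\dot\psi_M\le3u_M \tag{20}$$

for as long as $u_M\ge1/(3\delta)$. During that time $\psi_M$ increases, so $\cos\psi_M\le2\delta$. If $u_M$ came down to $1/(3\delta)$, we would have $\dot\rho_M\ge\sin\psi_M-\frac23>0$. Hence it never does, and (20) holds on $[T,T')$. Integrating,

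$$\int_T^{T'}u_M\,dt\le\frac{8(\Delta+2\delta)}\theta\le\frac{16\Delta}\theta .$$

In particular, $T'<\infty$.

*The other agents barely move.* By (3), (12), (18) and the bounds above, $|\dot\psi|\le C_2u_M$ on $\mathcal A$ and on $F$, and $|\dot g|\le C_2\lambda u_M$. Choose $\Delta$ so that $16C_2\Delta/\theta\le\delta_0/2$. By Step 4 and (17), all the inequalities in (ii) then remain strict at time $T'$. So the solution extends past $T'$, and (i) fails there.

Suppose that $\psi_M(T')=\frac\pi2+\Delta$. While $\psi_M\ge\frac\pi2$, equations (12) and (20) give

$$\dot\rho_M\ge u_M|\cos\psi_M|\ge\tfrac13|\cos\psi_M|\,\dot\psi_M .$$

Thus $\rho_M(T')\ge1+\frac13(1-\cos\Delta)$. This contradicts $\rho_M(T')^2\le1+e_0$ once we choose $e_0<\frac13(1-\cos\Delta)$. Therefore $\rho_M(T')^2=1+e_0$, which proves (b). ∎

**Remark 3.** Part (b) concerns a compact time interval on which $g>0$. Fix the placement and the gain, and let the controller use the Oja estimate of $q$ from [1], initialized at $q(0)$. By Tikhonov's theorem [14, Ch. 11], the positions converge uniformly on this interval to those of (2) as the perception time scale tends to zero. So an error of $e_0/2$ also occurs with sufficiently fast Oja perception. Our infinite-time statements are claimed only for the exact frame.

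## VI. Examples

### A. Equally Spaced Agents

Let the agents start equally spaced on an arc of $\Gamma$ of small length $L$, oriented as in Remark 1. The initial gaps $x_{i+1}-x_i$ are $(1+O(L^2))L/(M-1)$, so

$$\lambda=\big(1+O(L^2)\big)\frac{M(M+1)}{12(M-1)}L^2. \tag{21}$$

**Corollary VI.1.** Under Assumptions II.1 and II.2, let $L\sqrt M$ and $1/k$ be sufficiently small. Then the diameter of the swarm tends to

$$d=\big(1+O(L^2)\big)\frac M{M-1}\,L\sqrt{\frac{M+1}{12}},$$

and it reaches $\sqrt\lambda$ within $O(L^{-1}\log M)$ laps. If also $kL\sqrt M\ge1$, then $\limsup_{t\to\infty}\max_i|z(r_i)-z^d|=\Theta(L\sqrt M/k)$.

*Proof.* The diameter and the error follow from Theorem V.1 and (21). By (7), $J(1)$ is at least a constant times $1/M$. By (10), $\log J$ gains at least a constant times $L$ in each period of length $\ell$. Once $J\ge M$, the first $M-1$ agents span at most $D/M$ in $x$. Then $M\lambda=\sum_{i<j}(x_j-x_i)^2\le MD^2$. ∎

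**Corollary VI.2.** Let Assumption II.1 hold, with $z=\|r\|^2$ and $z^d=R^2$. For each $\sigma\in(0,1)$ there are $C,e_0>0$ such that the following holds when $L/R$ is small enough and $kR^2$ is large enough, depending only on $\sigma$.

- If $3\le M\le(48-\sigma)(R/L)^2$, then $|z(r_i)-z^d|\le C/k$ for all agents and all time.
- If $M\ge(48+\sigma)(R/L)^2$, then $z(r_M)$ reaches $(1+e_0)z^d$.

*Proof.* Dividing length and time by $R$ gives the unit circle with gain ratio $kR^2$. Apply Theorem V.2 with $\sigma/24$ in place of $\sigma$, and use (21). ∎

### B. Steady Formations at Any Gain

For $z=\|r\|^2$, the coordinates $(X_i,Y_i)$ obey an autonomous system. We call an equilibrium of it with $g>0$ a *steady formation*.

**Proposition VI.3.** Let Assumption II.1 hold, with $z=\|r\|^2$, $k>0$ and $M\ge3$. Every steady formation occupies exactly two points. It is unstable unless $\omega>0$ and the front point holds a single agent.

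*Proof.* The equations are

$$\dot X=1+\omega Y,\qquad\dot Y=k(X^2+Y^2-z^d)-\omega X .$$

At equilibrium, $\omega\ne0$, every $Y_i$ equals $-1/\omega$, and the $X_i$ solve one quadratic equation. Since $\lambda>0$, it has two roots $X_-<X_+$, both occupied, and $X_-+X_+=\omega/k$.

A perturbation with zero sum inside one cluster leaves the frame and $\omega$ unchanged to first order. At $X_\pm$, it evolves by the matrix

$$\begin{pmatrix}0&\omega\\ \pm k(X_+-X_-)&-2k/\omega\end{pmatrix}.$$

If $\omega<0$, the trace is positive at both points, and one of them holds at least two agents. If $\omega>0$, the determinant is negative at $X_+$, so two agents there give an unstable mode. ∎

## VII. Conclusion

On a complete graph, at large gain ratio and small variance, PCA-based tracking of a closed curve turns an admissibly placed swarm into one leader and one cluster. Conservation of variance makes the distance between them grow like $\sqrt M$ for a fixed initial length. On a circle in the quadratic field, this limits a short, equally spaced swarm to about $48(R/L)^2$ agents, and raising the gain does not lift the limit. A guarantee for every agent that is uniform in $M$ therefore requires a change to the law, such as the optional formation term of [1]. The thresholds for other curves and for incomplete graphs remain open.

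## VIII. Proofs of the Shape Dynamics

*Proof of Lemma IV.1.* A simple eigenvector depends smoothly on the positions, so $\dot q=\omega n$ and $\dot n=-\omega q$ for some continuous $\omega$. By (2),

$$\dot X=1+\omega Y,\qquad\dot Y=u-\omega X. \tag{22}$$

Hence $\dot x_i=\omega y_i$ and $\dot y_i=u_i-\frac1M\sum_ju_j-\omega x_i$. Differentiating the three identities in (1) gives (3). ∎

*Proof of Lemma IV.2.* Along the arc, $r'=q+pn$ and $r''=Kn$. This gives (4). By (2), $\dot u=k\langle\nabla z,un+q\rangle=k(a-bu)$.

By (22), every smooth quantity $f$ on the arc satisfies

$$\frac d{dt}(f')=(\dot f)'-\omega pf'.$$

Taking $f=Y,u,v$ gives the rest of (5).

Next,

$$\sum_if_ix_i=\frac1M\sum_{i<j}(f_j-f_i)(x_j-x_i).$$

By the mean value and intermediate value theorems, this equals $\lambda f'(\xi)$ for some $\xi$. The choices $f=u$ and $f=Y$ give the first two parts of (6). The third follows from $M\lambda^n=\sum_{i<j}(y_j-y_i)^2$.

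Finally, by (3), $\frac d{dt}\log(x_j-x_i)$ is $\omega$ times the slope of the chord from $r_i$ to $r_j$. The difference of two successive chord slopes is $x_l-x_i$ times a second divided difference of $Y$. That divided difference equals $K(\xi)/2$ for some $\xi$, which proves (7). ∎

*Proof of Lemma IV.3.* Put $p_*=(1+\max_{\mathcal T}\|\nabla z\|)/\mu$ and $c_\mu=\mu/(4p_*)$. We use one elementary estimate. If $\dot f=-Af+\varphi$ with $A\ge k\mu/2$ and $|\varphi|\le kB'$, then

$$|f|\le\max\big(|f(0)|,\,2B'/\mu\big). \tag{23}$$

Applied to the equation for $u$ in (5), it bounds $u$ independently of $k$.

Take $k>B$, and consider the maximal time interval on which the arc is a graph and $|v|<k$. There (4) gives $|p|\le p_*$. Hence $|\omega p|\le k\mu/4$, and $a',b'$ are bounded. By (5) and (23), $|v|$ is bounded independently of $k$. For large $k$, the condition $|v|<k$ therefore cannot fail.

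The graph condition cannot fail either. If $\zeta$ labels the moving points of the arc, then $\frac d{dt}X_\zeta=\omega pX_\zeta$ by (22), so $X_\zeta$ stays positive.

Finally, while $|w|<k$, equation (4) bounds $K$, and hence $a''$ and $b''$. In the equation for $w$, the damping is at least $k\mu/2$ and the forcing is $O(k)$. By (23), $|w|$ is bounded independently of $k$, so $|w|<k$ persists for large $k$. ∎

*Proof of Lemma IV.4.* By (6), $|\omega|\le\max|v|/\mu$. Initially this is at most $1/\mu$. While $|\omega|\le c_\mu k$, Lemma IV.3 with $B=1$ gives $|\omega|\le C/\mu$, which is less than $c_\mu k$ for large $k$. Hence all the bounds hold on $[0,T]$.

By (4) and (5),

$$\frac d{dt}(u-p)=-kb\,(u-p)+\omega(1+p^2).$$

This gives (8) with $\beta=\exp(-k\int_0^tb)$.

The quantity $H/b$ is a smooth function of $(r,q,p)$, and these variables have bounded time derivatives. Since $H=a'-b'p$, equation (5) gives

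$$\frac d{dt}\Big(v-\frac Hb\Big)=-kb\Big(v-\frac Hb\Big)-kb'(u-p)+O(1).$$

By (8) and variation of constants, $v-H/b=O\big((1+kt)e^{-k\mu t}+1/k\big)$. Both parts of (9) follow for $t\ge k^{-1/2}$. ∎

*Proof of Lemma IV.5.* The bounds on $D$ follow from $D^2/2\le x_1^2+x_M^2\le\lambda\le MD^2/4$.

We have $x_{M-1}-x_1=D/(1+J)$. Since the slope is bounded, the first $M-1$ agents lie within $O(1/J)$ of one another. For fixed $M$ and $\lambda$, the pairwise forms of (1) give

$$M\lambda=(M-1)D^2+O(1/J),\qquad0=(M-1)D\,(y_M-y_1)+O(1/J).$$

Thus $D\to d$ and $y_M-y_1\to0$ exponentially. ∎
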